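# On the extent of the superiority of PGMs to PDCAs for ℓ₁-based nonconvex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sparse regression problems minimize an $L$-smooth loss plus $\lambda\|x\|_1$ minus a convex function $g_2$. Nakayama and Gotoh showed that proximal gradient methods (PGMs) cluster at d-stationary points, which the proximal DC algorithms (PDCAs) of their study secure only by enumerating pieces of $g_2$. We ask how many PDCA steps one PGM step is worth. For approximate d-stationarity, the answer is the dimension $p$, up to logarithmic factors. For every convex $g_2$ and every $\lambda$, a PDCA with a suitably randomized linearization point comes close to an $\epsilon$-d-stationary point in $\tilde O(pL\Delta/\epsilon^2)$ soft-thresholding steps, where $\Delta$ bounds the initial optimality gap. In high dimension, every method using only values and subgradients of $g_2$ needs $\Omega(pL\Delta/\epsilon^2)$ queries, whereas PGM needs $O(L\Delta/\epsilon^2)$ steps. The new algorithm also clusters almost surely at fixed points of PGM. The longest PGM step size that can be matched at polynomial cost is of order $\log p/(pL)$.

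**Keywords:** Proximal gradient method · DC algorithms · D-stationary points · Oracle complexity · Randomized rounding

## 1 Introduction

Nonconvex penalties reduce the bias of LASSO in variable selection. The common ones, including SCAD, MCP, Capped-$\ell_1$ and the trimmed $\ell_1$ norm, are a multiple of the $\ell_1$ norm minus a convex function [1, 8]. PGMs handle such a penalty through its own proximal mapping, which is a nonconvex problem. PDCAs linearize the subtracted function, after which soft-thresholding suffices.

Nakayama and Gotoh [15] compared the two groups and found PGMs superior. They also noted that PDCAs may be preferable when the proximal mapping is intractable. This raises a quantitative question: *can PDCA steps deliver what PGM delivers, and how many of them does it take?*

Write $N=L\Delta/\epsilon^2$. Our answers are the following.

- We give a PDCA with one soft-thresholding per iteration whose accumulation points are almost surely fixed points of PGM, and hence d-stationary. It finds an $\epsilon$-solution (Definition 1) in $O(pN\log^2(pN))$ iterations. The subtracted function is an arbitrary finite convex function. The bound is independent of its Lipschitz constant and of $\lambda$, so it survives the large parameters used in exact penalization.
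- We show that the factor $p$ is necessary. Every randomized method that sees $g_2$ through values and subgradients needs $\Omega(pN)$ queries when $N\le p/\log p$.
- We determine the price of matching a PGM with step size $1/\eta$, for $\eta\ge32L$. Up to polynomial factors it is $\exp(\Theta(pL/\eta))$. The lower bound already holds for least squares with an orthogonal design.

To our knowledge, no polynomial bound for approaching fixed points of PGM by PDCA steps, and no matching lower bound for this class, has appeared.

**Table 1.1.** Guarantees for problem (2.1)

| Method | Uses | Accumulation points | Cost of an $\epsilon$-solution |
|---|---|---|---|
| PGM [15] | proximal mapping of $g$ | fixed points of PGM | $O(N)$ |
| PDCA, PDCAe [8, 21] | subgradients of $g_2$ | critical | may never find one |
| EPDCA, NEPDCA [13, 14] | all nearly active pieces | d-stationary | one iteration can be exponential |
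| Random perturbation [7, 9] | subgradients or values | d-stationary a.s. | no polynomial bound given |
| Algorithm 1 | subgradients and values | fixed points of PGM a.s. | $O(pN\log^2(pN))$, this paper |
| Any method | subgradients and values | — | $\Omega(pN)$, this paper |

Section 2 states the problem and Section 3 reviews earlier methods. Section 4 presents the algorithm, Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Formulation and motivation

For $p\ge2$ and $\lambda\ge0$, consider
$$
\underset{x\in\mathbb R^p}{\text{minimize}}\quad F(x):=f(x)+g(x),\qquad g(x):=\lambda\|x\|_1-g_2(x). \tag{2.1}
$$
We write $\|\cdot\|$ for the Euclidean norm and assume the following throughout.

**Assumption 2.1.**

1. $\nabla f$ is $L$-Lipschitz.
2. $g_2:\mathbb R^p\to\mathbb R$ is convex.
3. The initial point satisfies $F(x_0)-\inf F\le\Delta$ for a given $\Delta>0$.

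The trimmed penalty $\lambda T_K$ of [8, 15] arises when $g_2$ is $\lambda$ times the largest-$K$ norm. Its proximal mapping is easy, but that is not typical of the class. For $g=-\|B\,\cdot\|_1$, evaluating the proximal mapping at the origin amounts to maximizing $\|B^\top s\|$ over sign vectors $s$, which contains MAX-CUT.

**Definition 1.** A point $y$ is *$\epsilon$-d-stationary* if $F'(y;v)\ge-\epsilon\|v\|$ for all $v\in\mathbb R^p$. A point within distance $\epsilon/L$ of such a point is an *$\epsilon$-solution*.

**Definition 2.** A *DC method* is a possibly randomized algorithm that knows $f,\lambda,L,\Delta,x_0$ and learns about $g_2$ only by queries. A query at $z$ returns $g_2(z)$ and one element of $\partial g_2(z)$. The choice of that element is part of the instance.

Queries may be placed anywhere, and all other computation is free. The definition therefore covers PDCA with extrapolation, line searches, restarts or random perturbations.

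## 3 Existing algorithms

### 3.1 PGM and its gap function

For $\eta\ge L$, let
$$
m_\eta(y;x):=f(x)+\langle\nabla f(x),y-x\rangle+\frac\eta2\|y-x\|^2+g(y).
$$
Smoothness of $f$ gives
$$
m_\eta(y;x)\ge F(y)+\frac{\eta-L}{2}\|y-x\|^2. \tag{3.1}
$$
For $\eta>L$ the model thus has a minimizer, and PGM moves from $x$ to such a minimizer. Define the *PGM gap*
$$
G_\eta(x):=F(x)-\min_y m_\eta(y;x)\ge0 .
$$
This is the difference between $F$ and its forward-backward envelope [20]. It vanishes exactly when $x$ minimizes $m_\eta(\cdot;x)$, that is, at the *fixed points of PGM*. It is nonincreasing in $\eta$. As a supremum of continuous functions, it is lower semicontinuous in $x$.

The next lemma restates Lemma 4.2 of [15] in terms of the gap.

**Lemma 3.1.** *Let $\eta>L$ and $\epsilon\ge0$. If $G_\eta(x)\le\epsilon^2/(18\eta)$, then $x$ is an $\epsilon$-solution. In particular, fixed points of PGM are d-stationary.*

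*Proof.* Let $y$ minimize $m_{2\eta}(\cdot;x)$. Since $m_{2\eta}(y;x)\le F(x)$, we have $\frac\eta2\|y-x\|^2\le G_\eta(x)$, so $\|y-x\|\le\epsilon/(3\eta)$. Optimality of $y$ gives, for every $v$,
$$
0\le F'(y;v)+\langle\nabla f(x)-\nabla f(y)+2\eta(y-x),v\rangle\le F'(y;v)+\epsilon\|v\|.\qquad\square
$$

By (3.1), a PGM step decreases $F$ by at least $G_\eta(x_t)$. Hence at most $\Delta/\gamma$ iterates have $G_\eta(x_t)\ge\gamma$. With $\eta=2L$, at most $36N$ iterates fail to be $\epsilon$-solutions.

### 3.2 PDCA and its d-stationary variants

Given the current point $x$ and a *linearization point* $z$, put
$$
x^+(z):=\operatorname{soft}_{\lambda/L}\Big(x-\frac1L\big(\nabla f(x)-\xi\big)\Big),\qquad \xi\in\partial g_2(z), \tag{3.2}
$$
where $\operatorname{soft}$ is componentwise soft-thresholding. Plain PDCA takes $z=x$ and can stop at a critical point that has a descent direction.

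Three kinds of remedy are known.

- **Active pieces.** Pang et al. [17] and Lu et al. [13, 14] examine the nearly active pieces of a finite maximum. Le Thi et al. [12] generalize this approach, and Niu [16] screens the pieces by random projections when the convex part is smooth.
- **Spanning directions.** Beck and Hallak [2, 3] minimize a smooth function minus a convex one over a polyhedron by searching along finitely many directions; see also [10]. After splitting $x$ into positive and negative parts, this yields d-stationary accumulation points for (2.1). Their rate concerns an optimality measure designed for that method, not the PGM gap.
- **Random perturbations.** Feng and Yuan [7] linearize at a spherically perturbed point, and Greenstein and Hallak [9] add a random trial step. Both prove that accumulation points are almost surely d-stationary, without a polynomial bound for reaching an $\epsilon$-solution.

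We adopt the idea of a random linearization point from [7], but the distribution must change. Take $f=\frac12\|x\|^2$, $\lambda=1$ and $g_2=\max\{\frac12\|x\|_1,2x_1\}$. Then $F'(0;e_1)=-1$, yet (3.2) leaves the origin only if $4z_1\ge\|z\|_1$. For a uniformly random direction $z$, this has probability exponentially small in $p$. Consistently with this, [9] reports that spherical sampling is ineffective on the trimmed lasso.

**Remark 3.2.** For $\lambda T_K$ a perfect linearization point exists. Let $z=x-\nabla f(x)/\eta$, and let $\xi_i=\lambda\operatorname{sign}(z_i)$ on the $K$ largest entries of $|z|$ and $\xi_i=0$ elsewhere. Then $\operatorname{soft}_{\lambda/\eta}(z+\xi/\eta)$ keeps those $K$ entries and soft-thresholds the others. This is exactly the PGM step. For general $g_2$, Section 5 shows that no such shortcut exists.

## 4 PDCA's convergence to fixed points of PGM

Say that $z$ *conforms to* $y$ if, for every $i$, either $z_i=0$ or $z_iy_i>0$. Our first lemma compares a PDCA step with the PGM step that we cannot compute.

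**Lemma 4.1.** *Let $\eta>L$, let $y$ minimize $m_\eta(\cdot;x)$, and put $d=y-x$ and $r^2=\|d\|^2+2G_\eta(x)/\eta$. If $z$ conforms to $y$, then $F(x)-F(x^+(z))\ge\eta Y(z)$, where*
$$
Y(z):=\frac{r^2}{2}+\langle d,z-y\rangle-\frac{L}{2\eta}\|z-x\|^2 .
$$

The proof is in Section A.1.

Neither $\lambda$ nor $g_2$ appears in $Y$. The difficulty is that $z$ must vanish on the unknown zero set of $y$, which may contain many small nonzero entries of $x$. We therefore perturb each coordinate in a way that often lands exactly on zero.

**Definition 3.** Fix $q\in(0,\frac12]$ and $h>0$. Let $V$ be an integer random variable with $\Pr(V=n)=\frac{1-q}{1+q}q^{|n|}$. For $a\ge0$, let $P_{a,h}$ be the law of the following variable $Z$.

- If $a\ge h$, set $Z=a+h'V$, where $h'=a/\lfloor a/h\rfloor\in[h,2h)$.
- If $a<h$, let $\omega=a^2/(a^2+qh^2)$. Independently of $V$, let $U=a/\omega$ with probability $\omega$ and $U=0$ otherwise. Set
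$$
Z=\begin{cases}a+hV,&V>0,\\ U,&V=0,\\ hV,&V<0.\end{cases}
$$

For $a<0$, let $P_{a,h}$ be the reflection of $P_{-a,h}$. For $x\in\mathbb R^p$, let $P_{x,h}=\bigotimes_iP_{x_i,h}$.

The variable $U$ is dropout noise [19]. For $a>0$ it has mean $a$ and variance $qh^2$.

> **Algorithm 1** (PDCA with a random linearization point)
>
> **Input:** $x_0$, $L$, $\Delta$ and $q\in[1/p,1/2]$. Put $h_j=2^{-j}\sqrt{\Delta/(Lpq)}$.
>
> **For** $t=0,1,2,\dots$
> 1. Draw $j\in\{0,1,\dots\}$ with probability $1/((j+1)(j+2))$.
> 2. Draw $z\sim P_{x_t,h_j}$ and compute $x^+(z)$ by (3.2) with $x=x_t$.
> 3. Set $x_{t+1}=x^+(z)$ if this decreases $F$, and $x_{t+1}=x_t$ otherwise.

Each iteration makes two queries. For discrete laws $Q\ll P$, let $M(Q,P)=\sum_zQ(z)^2/P(z)$. This quantity is multiplicative over products and does not increase when the same map is applied to both laws. By the Cauchy–Schwarz inequality, every event $E$ satisfies
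$$
P(E)\ge Q(E)^2/M(Q,P). \tag{4.1}
$$

The second lemma shows that $P_{a,h}$ can be recentred at any point $b$, with the sign of $b$ enforced, at about the cost of shifting a Gaussian.

**Lemma 4.2.** *Let $a,b\in\mathbb R$ and $\delta=b-a$. Put $\ell=\min\{h,|a|\}$ if $b$ lies in the closed interval between $0$ and $a$, and $\ell=h$ otherwise.*

*(a) There is a law $Q$, supported on values conforming to $b$, with mean $b$, variance at most $qh^2+2|\delta|\ell$, and*
$$M(Q,P_{a,h})\le\exp\big(3q+\delta^2/(qh^2)\big).$$

*(b) If $0<|\delta|<\ell$, there is a value $\zeta$ conforming to $b$ such that*
$$\delta(\zeta-a)\ge|\delta|\ell,\qquad|\zeta-a|\le2h,\qquad P_{a,h}(\zeta)\ge\frac{qh^2}{3(\ell^2+qh^2)}.$$

The proof is in Section A.2. Together, the two lemmas yield the main estimate.

**Lemma 4.3.** *Let $q\in[1/p,1/2]$ and $\eta=16L/q$. If $F(x)\le F(x_0)$ and $G:=G_\eta(x)>0$, then*
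$$
\sum_{j\ge0:\ 4^j\le8\Delta/G}\ \mathbb E_{z\sim P_{x,h_j}}\big[F(x)-F(x^+(z))\big]_+\ \ge\ 10^{-9}e^{-9pq}\,G .
$$

The proof is in Section A.3.

**Theorem 4.4.** *Let $\{x_t\}$ be generated by Algorithm 1 and let $\eta=16L/q$.*

*(i) For every $\gamma\in(0,\Delta]$,*
$$
\mathbb E\,\#\{t:G_\eta(x_t)\ge\gamma\}\le10^9e^{9pq}\,\frac\Delta\gamma\Big(4+\log_4\frac\Delta\gamma\Big)^2 .
$$

*(ii) Almost surely $G_\eta(x_t)\to0$, and every accumulation point is a fixed point of PGM with parameter $\eta$, hence d-stationary.*

*(iii) Let $q=1/p$ and $N=L\Delta/\epsilon^2\ge1$. For some $T=O(pN\log^2(pN))$, an iterate drawn uniformly from $x_0,\dots,x_{T-1}$ is an $\epsilon$-solution with probability at least $3/4$.*

*Proof.* (i) Suppose $G_\eta(x_t)\ge\gamma$. Each index $j$ in Lemma 4.3 is drawn with probability at least $(4+\log_4(\Delta/\gamma))^{-2}$. Given the past, the expected decrease of $F$ is therefore at least
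$$10^{-9}e^{-9pq}\gamma\,\big(4+\log_4(\Delta/\gamma)\big)^{-2}.$$
All decreases are nonnegative and their sum is at most $\Delta$. Taking expectations and summing over $t$ proves (i).

(ii) Apply (i) with $\gamma=\Delta/n$ for $n=1,2,\dots$ to obtain $G_\eta(x_t)\to0$ almost surely. By lower semicontinuity, $G_\eta$ vanishes at every accumulation point. Lemma 3.1 gives d-stationarity.

(iii) Here $\eta=16pL$. Take $\gamma=\epsilon^2/(18\eta)$, so that $\Delta/\gamma=288pN$. By Lemma 3.1, the bound in (i) also bounds the expected number of iterates that are not $\epsilon$-solutions. Let $T$ be four times this bound, rounded up. $\square$

**Remark 4.5.** The proof permits any $x_{t+1}$ with $F(x_{t+1})\le\min\{F(x_t),F(x^+(z))\}$, so ordinary PDCA steps can be interleaved. It also applies unchanged to $\sum_i\lambda_i|x_i|$ with $\lambda_i\ge0$. This covers unpenalized intercepts and the two-penalty robust regression model of [15].

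## 5 Lower bounds

We first show that Theorem 4.4(iii) is optimal up to its logarithmic factor.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\epsilon>0$ and suppose that $N=L\Delta/\epsilon^2$ satisfies $C\le N\le p/\log p$. For every DC method making at most $cpN$ queries, there is an instance of (2.1) with $f=\frac L2\|\cdot\|^2$ on which its output is an $\epsilon$-solution with probability less than $1/2$.*

The proof is in Section A.4. The instance has $\Theta(N)$ successive traps. Each can be left by activating one hidden zero coordinate, and a query can test only one candidate. The objective is a minimum of $O(N)$ separable functions, so PGM runs on it in polynomial time.

Chains of hidden directions are standard in lower bounds [5], and hiding a descent region behind a maximum is a device used in [11]. Here the kinks of the $\ell_1$ norm make each link of the chain cost $\Omega(p)$ queries.

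Next we consider the factor $e^{9pq}=e^{144pL/\eta}$ in Theorem 4.4(i). Its form cannot be improved. We normalize $L=1$.

**Theorem 5.2.** *Let $\eta>1$, $f(x)=\frac12\|x-3\cdot\mathbf 1\|^2$, $\lambda=2$, $x_0=0$ and $\Delta=3p/2$. For every DC method making at most $T$ queries, there is a penalty $g$ satisfying Assumption 2.1 for which the output $\hat x$ obeys*
$$
\Pr\Big(G_\eta(\hat x)<\frac{\Delta}{4800\,\eta^3}\Big)\le2(T+1)e^{-p/(8\eta)} .
$$
*The penalty vanishes at $0$ and is a nondecreasing concave function of $(|x_1|,\dots,|x_p|)$. A PGM step for it costs $O(p)$ operations.*

The proof is in Section A.5.

Theorems 4.4 and 5.2 locate a threshold. DC methods can reach every inverse-polynomial relative accuracy in $G_\eta$ with polynomially many queries if and only if $1/\eta=O(\log p/(pL))$. For the value $\eta=1.1L$ used in the experiments of [15], they need exponentially many queries in the worst case. The ratio $p/\log p$ also governs randomized approximation of the squared radius of a convex body [4].

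## 6 Concluding remarks

For penalties of the form $\ell_1$ minus convex, d-stationarity requires neither a nonconvex proximal mapping nor an enumeration of pieces. Doing without both costs a factor $p$, up to logarithms, uniformly in $\lambda$. What PDCAs cannot reproduce cheaply is the stronger condition enforced by a long PGM step. This agrees with the observation in [15] that longer steps improve solution quality.

The results have limits. The lower bounds concern black-box access to $g_2$, and known structure can remove the gap, as in Remark 3.2. Theorem 5.1 is proved only for $N\le p/\log p$. Our constants are large and unoptimized, and we make no claim about the practical speed of Algorithm 1.

## A Appendix

### A.1 Proof of Lemma 4.1

Replacing $g_2$ in $m_L(\cdot;x)$ by its linearization at $z$ gives a convex majorant of $F$. This majorant equals $m_L(z;x)$ at $z$ and is minimized at $x^+(z)$. Hence $F(x^+(z))\le m_L(z;x)$.

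Take $\xi^*\in\partial g_2(y)$. The point $y$ also minimizes the majorant of $m_\eta(\cdot;x)$ obtained by linearizing $g_2$ at $y$. Thus
$$\nabla f(x)+\eta d+\lambda s-\xi^*=0\quad\text{for some }s\in\partial\|\cdot\|_1(y).$$
Conformity gives $\|z\|_1=\langle s,z\rangle$, so $g(z)-g(y)\le\langle\lambda s-\xi^*,z-y\rangle$. Therefore
$$
m_L(z;x)-m_\eta(y;x)\le-\eta\langle d,z-y\rangle+\frac L2\|z-x\|^2-\frac\eta2\|d\|^2 .
$$
Substituting $m_\eta(y;x)=F(x)-G_\eta(x)$ completes the proof. $\square$

### A.2 Proof of Lemma 4.2

By symmetry, assume $a\ge0$.

(a) We change the laws of $V$ and $U$, keeping them independent.

For real $v$, let $R_v$ be the law on $\{\lfloor v\rfloor,\lceil v\rceil\}$ with mean $v$, as in randomized rounding [18]. Its variance is at most $|v|$. We claim that
$$
M(R_v,\operatorname{law}V)\le\exp(3q+v^2/q). \tag{A.1}
$$
Note that $\frac{1+q}{1-q}\le e^{3q}$. For $|v|\le1$, the left side of (A.1) equals $\frac{1+q}{1-q}\big((1-|v|)^2+v^2/q\big)$, which gives the claim. For $|v|>1$, it is at most $e^{3q}q^{-|v|-1}\le e^{3q}q^{-2v^2}$, and $2\log(1/q)\le1/q$.

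For $0\le u\le a<h$ with $a>0$, let $D_u$ be the law on $\{0,a/\omega\}$ with mean $u$. Direct calculation gives
$$
M(D_u,\operatorname{law}U)=1+\frac{(a-u)^2}{qh^2},\qquad \operatorname{Var}D_u=u(a-u)+\frac ua\,qh^2 . \tag{A.2}
$$
If $a=0$, let $D_0$ be the point mass at $0$. Let $Q$ be the law of $Z$ under the following choices.

| Case | Law of $V$ | Law of $U$ | Bound on $\operatorname{Var}Z$ |
|---|---|---|---|
| $a\ge h$ | $R_{\delta/h'}$ | not used | $2h\lvert\delta\rvert$ |
| $a<h$, $b>a$ | $R_{\delta/h}$ | $D_a$ | $h\lvert\delta\rvert+qh^2$ |
| $a<h$, $0\le b\le a$ | $R_0$ | $D_b$ | $a\lvert\delta\rvert+qh^2$ |
| $a<h$, $b<0$ | $R_{b/h}$ | $D_0$ | $h\lvert\delta\rvert$ |

In every case $\mathbb EZ=b$. In the first and last cases, $Z$ rounds $b$ to a lattice containing $0$, so it conforms to $b$. In the other two, $Z\ge0$, and $Z=0$ if $b=0$. The bound on $M$ follows from (A.1) and (A.2), using $a^2+b^2\le\delta^2$ in the last case.

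(b) Suppose first that $\ell=h$. Let $\zeta$ be the value of $Z$ on the event $V=\operatorname{sign}\delta$, which has probability at least $q/3$. There are three possibilities:

- If $a\ge h$, then $b>0$ and $\zeta=a\pm h'\ge0$.
- If $a<h$ and $b>a$, then $\zeta=a+h$.
- If $a<h$ and $b<0$, then $\zeta=-h$.

Each has the required properties. Otherwise $\ell=a<h$ and $0<b<a$. Then $\zeta=0$ works, and its probability is at least $(1-\omega)/3$. $\square$

### A.3 Proof of Lemma 4.3

Let $y,d,r,Y$ be as in Lemma 4.1, so that $\|d\|\le r$ and $L/(2\eta)=q/32$. Put $k=pq\ge1$. For all $j\in\mathbb Z$, define $h_j$ as in Algorithm 1 and let $\rho_j=q\sqrt p\,h_j$. Then
$$
\eta\rho_j^2=16\cdot4^{-j}\Delta,\qquad qh_j^2=\rho_j^2/k\le\rho_j^2 .
$$

By (3.1), $G+\frac{\eta-L}2\|d\|^2\le\Delta$. Hence $2G\le\eta r^2\le4\Delta$. Let $J$ be the integer with $r\le\rho_J<2r$. Then $J\ge0$ and $4^J\le8\Delta/G$, so the sum in the lemma includes $j=0,\dots,J$.

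For $j\le J$ and $b\in\mathbb R^p$ with $\|b-x\|\le r$, let $Q_{b,j}$ be the product of the laws in Lemma 4.2(a) for the triples $(x_i,b_i,h_j)$. Using $\|b-x\|_1\le\sqrt p\,r$, we obtain
$$
M(Q_{b,j},P_{x,h_j})\le e^{4k},\qquad q\,\mathbb E_{Q_{b,j}}\|z-x\|^2\le\tfrac12r^2+\rho_j^2+2\rho_jr. \tag{A.3}
$$

Define $\bar y_i=x_i$ if $x_iy_i>0$, and $\bar y_i=0$ otherwise. This vector has three useful properties:

- $\bar y_i$ lies between $x_i$ and $y_i$, so $-d_i^2\le d_i(\bar y_i-y_i)\le0$.
- A value conforming to $\bar y_i$ conforms to $y_i$.
- If $b_i=\bar y_i$, then $z_i$ has variance at most $qh_j^2$ under $Q_{b,j}$. Indeed, either $b_i=x_i$ or $z_i=0$ surely.

Let $\ell_i(j)$ be the number $\ell$ of Lemma 4.2 for $(x_i,y_i,h_j)$. Call $i$ *heavy at level $j$* if $|d_i|\ell_i(j)\ge4\rho_j^2$. Let $H$ be the set of indices heavy at level $J$.

**Case 1: $\sum_{i\in H}d_i^2\le r^2/10$.** Here the decrease comes from moving many coordinates together.

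Take $b_i=\bar y_i$ on $H$ and $b_i=y_i$ elsewhere, and let $Q=Q_{b,J}$. Under $Q$, the point $z$ conforms to $y$. By (A.3),
$$
\mathbb E_QY\ge\Big(\frac12-\frac1{10}-\frac{17}{64}\Big)r^2\ge\frac{r^2}8 .
$$
Every coordinate has variance at most $9\rho_J^2\le36r^2$. Also $Y\le\frac12r^2+\langle d,z-b\rangle$, so $\mathbb E_Q[Y_+^2]\le37r^4$. By the Cauchy–Schwarz inequality,
$$
\frac{r^2}8\le\frac{r^2}{16}+\sqrt{37}\,r^2\,Q\big(Y\ge r^2/16\big)^{1/2}.
$$
Hence $Q(Y\ge r^2/16)\ge10^{-4}$.

By (4.1) and (A.3), with $P_{x,h_J}$-probability at least $10^{-8}e^{-4k}$, the point $z$ conforms to $y$ and $Y\ge r^2/16$. By Lemma 4.1 and $\eta r^2\ge2G$, the term $j=J$ alone is at least $10^{-9}e^{-4k}G$.

**Case 2: $\sum_{i\in H}d_i^2>r^2/10$.** Here the decrease comes from rare large moves of single coordinates.

Heaviness at level $j$ implies $rh_j\ge4q^2ph_j^2$, which bounds $h_j$. So each $i\in H$ has a least level $j\le J$ at which it is heavy. Let $I_j$ be the set of $i\in H$ whose least level is $j$.

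Fix $i\in I_j$, and write $\rho=\rho_j\ge r$, $\ell=\ell_i(j)$ and $P=P_{x,h_j}$. Since $i$ is not heavy at level $j-1$ and $\ell\le\ell_i(j-1)$,
$$
4\rho^2\le|d_i|\ell<16\rho^2 .
$$
In particular $\ell\ge4\rho>|d_i|>0$. Lemma 4.2(b) provides a value $\zeta_i$ with
$$
\pi_i:=P(z_i=\zeta_i)\ge\frac{\rho^2}{6k\ell^2}\ge\frac{d_i^2}{1536\,k\rho^2}. \tag{A.4}
$$

To control the other coordinates, put
$$
S_i=\sum_{l\ne i}\Big(d_l(z_l-\bar y_l)-\frac q{32}(z_l-x_l)^2\Big).
$$
Under $Q_{\bar y,j}$, the variance bound and (A.3) give $\mathbb E|S_i|\le r\rho+\frac7{64}\rho^2\le\frac98\rho^2$. Let $E_i$ be the event that $S_i\ge-\frac94\rho^2$ and $z_l$ conforms to $y_l$ for all $l\ne i$. Markov's inequality gives $Q_{\bar y,j}(E_i)\ge\frac12$. By (4.1),
$$P(E_i)\ge\beta:=\tfrac14e^{-4k}.$$
Under $P$, the event $E_i$ is independent of $z_i$.

On $E_i\cap\{z_i=\zeta_i\}$, the point $z$ conforms to $y$, and
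$$
\begin{aligned}
Y&\ge\frac{r^2}2-\|d\|^2+S_i+d_i(\zeta_i-x_i)-\frac q{32}(\zeta_i-x_i)^2\\
&\ge\Big(-\frac12-\frac94+4-\frac18\Big)\rho^2\ \ge\ \rho^2 .
\end{aligned}
$$
This event is nonempty, so Lemma 4.1 forces $\eta\rho_j^2\le\Delta$. Thus $I_j\ne\emptyset$ only for $0\le j\le J$.

Let $\nu$ count the $i\in I_j$ for which $E_i\cap\{z_i=\zeta_i\}$ occurs, and let $\Pi=\sum_{i\in I_j}\pi_i$. Then $\mathbb E\nu\ge\beta\Pi$. Since $\nu\le\sum_{i\in I_j}1_{\{z_i=\zeta_i\}}$, we also have $\mathbb E\nu^2\le\Pi+\Pi^2$. The second moment inequality, (A.4) and $\|d\|\le\rho$ give
$$
P(\nu>0)\ge\frac{\beta^2}2\min\{\Pi,1\}\ge\frac{\beta^2}{3072\,k\rho^2}\sum_{i\in I_j}d_i^2 .
$$
When $\nu>0$, the decrease of $F$ is at least $\eta\rho^2$. Summing over $j$, the expression in the lemma is at least
$$
\frac{\eta\beta^2}{3072\,k}\cdot\frac{r^2}{10}\ge\frac{e^{-8k}G}{245760\,k}\ge10^{-9}e^{-9k}G.\qquad\square
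$$

### A.4 Proof of Theorem 5.1

Rescaling the variable and the objective leaves $N$ unchanged, so we may assume $L=16$ and $\epsilon=1/10$. Let $n=\lfloor N/59200\rfloor$. Then $37n\le\Delta$, and $n\ge1$ if $C=59200$.

**The instance.** Put $p_1=\lfloor p/(2n)\rfloor$ and $p_0=p-np_1\ge p/2$. Write $x=(v,u^1,\dots,u^n)$ with $v\in\mathbb R^{p_0}$ and $u^j\in\mathbb R^{p_1}$. Independently and uniformly, draw indices $i_j\in\{1,\dots,p_0\}$ and unit vectors $w^j\in\{\pm p_1^{-1/2}\}^{p_1}$. Define
$$
\chi_j=\|v\|_1-2v_{i_j}+v_{i_j}^2,\qquad \psi_j=\|u^j\|^2-18\langle w^j,u^j\rangle+4=\|u^j-9w^j\|^2-77 .
$$
Always $\chi_j\ge-\frac14$, and $\chi_j<0$ requires $v_{i_j}>\frac12\|v\|_1$. Let
$$
W_j=\|x\|^2+\|v\|_1+\sum_{l\le j}\psi_l,\qquad A_j=W_{j-1}+3\chi_j,\qquad B_j=W_{j-1}+7\chi_j+\tfrac18\psi_j .
$$
Let $F$ be the minimum of the ordered list $W_0,A_1,B_1,W_1,\dots,A_n,B_n,W_n$.

Each piece is a separable quadratic with Hessian between $2I$ and $16I$, plus $\alpha\|v\|_1$ with $1\le\alpha\le8$. Set $f=8\|x\|^2$ and $\lambda=8$. Then $g_2=f+8\|x\|_1-F$ is a maximum of convex functions. The oracle returns the subgradient supplied by the first active piece, with $\operatorname{sign}0=0$.

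**Its approximate stationary points.** Let $y$ be $\epsilon$-d-stationary and let a piece $\Psi$ be active at $y$. Since $\Psi'(y;\cdot)\ge F'(y;\cdot)$, the convex function $\Psi$ has a subgradient of norm at most $1/10$ at $y$. By strong convexity, $y$ is within $1/20$ of the minimizer of $\Psi$. Moreover, $v_l=0$ for every coordinate $v_l$ in which $\Psi$ has no linear term, since otherwise that partial derivative would have modulus at least $1$.

- If $\Psi=A_j$, then $v=\sigma e_{i_j}$ with $|\sigma-\frac14|\le\frac1{20}$, and $\|u^j\|\le\frac1{20}$. Hence $\chi_j\le-0.16$ and $\psi_j<5$. Then $B_j-A_j=4\chi_j+\psi_j/8<0$, contradicting activity.
- If $\Psi=B_j$, then $\|u^j-w^j\|\le\frac1{20}$, so $\psi_j<-12$. Then $W_j-B_j=\frac78\psi_j-7\chi_j<0$, again a contradiction.
- If $\Psi=W_{j-1}$ with $j\le n$, then $v=0$. So $A_j$ is active as well, which we have excluded.

Only $W_n$ remains, and its minimizer has $u^n=\frac92w^n$. Every $\epsilon$-solution therefore satisfies $\|u^n-\frac92w^n\|\le\frac1{20}+\frac1{160}$, and hence $\psi_n<0$.

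The coercive function $F$ has a minimizer, which is d-stationary. So $\min F=\min W_n=-36.5n$. As $F(0)=0$, Assumption 2.1 holds with $x_0=0$.

**Counting queries.** Fix the random seed of a method making $T\le np/32$ queries. We simulate the oracle with a counter $s$, initially $0$. At a query $x$, we increase $s$ by one if $s<n$ and $\chi_{s+1}(x)<0$. We then answer as though the list ended at $W_s$. Call a query, or the output, *lucky* if it has $\psi_l<2$ for some $l$ exceeding the counter at the time of submission.

An unlucky query is answered correctly. To see this, let $j-1<n$ be the counter before the query. Every piece after $W_j$ is at least $W_{j-1}+2-\frac74$, and so is inactive. If also $\chi_j\ge0$, then $A_j,B_j,W_j\ge W_{j-1}$, so none of them is the first active piece.

Given the simulated history, the vectors $w^l$ with $l>s$ remain uniform. The inequality $\psi_l<2$ implies $\langle w^l,u^l\rangle>\frac{\sqrt2}9\|u^l\|$. By Hoeffding's inequality this has probability at most $e^{-p_1/81}$. So the probability that anything is lucky is at most
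$$(T+1)ne^{-p_1/81}\le p^3e^{-p_1/81}\le\tfrac18,$$
because $N\le p/\log p$ gives $p_1\ge486\log p$.

When the counter first equals $j-1$, the index $i_j$ is still uniform. Until the counter moves again, the answers do not depend on $i_j$, and each query succeeds for at most one value of $i_j$. Thus stage $j$ is completed within $p_0/8$ queries with probability at most $1/8$.

If all $n$ stages are completed in $T\le np_0/16$ queries, at least $n/2$ of them are completed that quickly. By Markov's inequality this has probability at most $1/4$.

With probability at least $5/8$, therefore, nothing is lucky and the final counter is below $n$. In that case the real and simulated runs coincide, and the output has $\psi_n\ge2$, so it is not an $\epsilon$-solution. Averaging over the seed yields a fixed instance with success probability at most $3/8$. Finally, $np/32\ge cpN$ for an absolute constant $c>0$. $\square$

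### A.5 Proof of Theorem 5.2

**The instance.** Let $\varphi$ be the MCP [6] given by $\varphi(s)=2|s|-s^2/4$ for $|s|\le4$ and $\varphi(s)=4$ otherwise. For $w\in\{\pm1\}^p$ and $\tau=p/(4\eta)$, put
$$
\Phi(x)=\sum_i\varphi(x_i),\qquad \Phi_w(x)=\tau+\sum_i\big(3+(1-w_i)(|x_i|-2)\big),\qquad g=\min\{\Phi,\Phi_w\}.
$$
Then $g_2=2\|\cdot\|_1-g$ is a maximum of two convex functions. Draw $w$ uniformly subject to $\sum_iw_i\ge0$, a condition that holds for at least half of all sign vectors. It ensures $\Phi_w(0)>0$, so $g$ has the stated shape. A PGM step solves two separable problems and keeps the better solution.

The function $F_0=f+\Phi$ is $\frac12$-strongly convex, with minimizer $\bar x=2\cdot\mathbf1$ and minimum $7p/2$. With $u_i=|x_i|-2$,
$$
f(x)+\Phi_w(x)\ge\frac{7p}2+\tau+\frac12\|u\|^2-\langle w,u\rangle, \tag{A.5}
$$
with equality for $x\ge0$. Hence $\inf F\ge3p$, while $F(0)=9p/2$. So Assumption 2.1 holds.

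**The second piece is hidden.** We have
$$\Phi(x)-\Phi_w(x)=-\tau+\sum_i\big(w_iu_i-B(u_i)\big),$$
where $B(s)=s^2/4$ on $[-2,2]$ and $B(s)=s-1$ for $s\ge2$. Integrating $|\tanh s|\le\min\{|s|,1\}$ gives $\log\cosh(s/2)\le B(s)/2$.

For fixed $x$ and unconditioned $w$, the variable $\exp\big(\frac12\sum_i(w_iu_i-B(u_i))\big)$ thus has mean at most $1$. By Markov's inequality, $\Pr(\Phi_w(x)\le\Phi(x))\le e^{-\tau/2}$. Conditioning at most doubles this bound.

Run the method on the penalty $\Phi$. With probability at least $1-2(T+1)e^{-p/(8\eta)}$, we have $\Phi<\Phi_w$ at every query and at the output. On this event $g=\Phi$ near all these points, so the run on $g$ is identical.

**The gap is large wherever $\Phi<\Phi_w$.** Let $x$ be such a point and put $R=\|x-\bar x\|$. Here $m_\eta(y;x)=F(y)+\frac{\eta-1}2\|y-x\|^2$.

First test $y=x+(\bar x-x)/(4\eta)$. Convexity of $F_0$ and $F_0(x)-F_0(\bar x)\ge R^2/4$ give
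$$G_\eta(x)\ge \frac{R^2}{32\eta}.$$
Next test $y=\bar x+w/\eta$. The equality case of (A.5) and $F(x)\ge7p/2$ give
$$
G_\eta(x)\ge\frac{3p}{4\eta}-\frac\eta2\Big(R+\frac{\sqrt p}\eta\Big)^2 .
$$
Use the first bound if $R\ge\sqrt p/(10\eta)$ and the second otherwise. In both cases $G_\eta(x)\ge p/(3200\eta^3)=\Delta/(4800\eta^3)$. Averaging over $w$ yields a fixed instance with the claimed bound. $\square$
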